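# Delayed Evidence Without Counterfactuals: How Much of Myerson's Profit Can Be Recovered?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents have independent private values and private finite catalogs of service plans. The principal can run only plans that are listed, and later verifies only those that were run. We ask what share of the known-catalog optimal profit is recoverable by asymptotically truthful mechanisms, allowing lotteries and large fines. For smooth regular priors, Myerson's allocation can be kept unchanged if and only if virtual values are affine above the reserve. Its full profit can be recovered if and only if they are convex there. For all priors with continuous positive densities on $[0,1]$, half the profit is recoverable under any downward-closed constraint on who is served. For smooth regular priors, one half is the optimal worst-case guarantee among mechanisms that leave Myerson's losers untouched. Over all priors, no mechanism guarantees more than two thirds.

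## 1 Introduction and Problem Setup

Evidence collected after a decision often says nothing about the options that were not taken. For example, a computing platform may ask a customer to list the configurations in which its workload can run, and then measure the load of the one it selects. This does not show whether the other entries were accurate, or whether a cheaper configuration was left off the list.

Hu, Bates and Wainwright [2026] show that a calibrated ex-post correction asymptotically restores the incentives of both the VCG and the Myerson benchmark. Their verifier can detect a misreport anywhere in an active agent's environmental type. We ask what survives when it sees only the option that was run. VCG is unaffected. Myerson's payments, however, depend on the options that lower values would have received, and the answer turns on the curvature of the virtual value. Our main construction promises each agent half of the largest rent it could get by hiding options. This promise can always be kept while running Myerson's allocation nearly half of the time.

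That realized outcomes can support VCG-type transfers is known [Mezzetti, 2004, Bergemann et al., 2024]. The closest work on hidden options concerns project choice [Armstrong and Vickers, 2010, Guo and Shmaya, 2023] and screening for choice sets [Gan and Li, 2026]. From Guo and Shmaya we borrow the idea of promising the payoff of the best partial disclosure and delivering it by a lottery between the two parties' preferred options. In those models, disclosures are verifiable in advance and the private information is the set of options. Here options can also be invented, agents compete, and an unverifiable value must be screened at the same time. Random audits are classical [Border and Sobel, 1987].

**Oracle benchmark.** There are $n$ agents. The private type of agent $i$ is a value $v_i\in[0,1]$, drawn independently from a prior $G_i$ with a continuous positive density $g_i$. Its environmental type is a *catalog* $A_i$, a finite set of *plans* $(q,c)\in[0,1]\times[0,\infty)$ with distinct quantities $q$. A plan is worth $v_iq$ to the agent and costs the principal $c$. Every catalog contains the null plan $(0,0)$, which we omit in examples. Utilities are quasilinear. The sets of agents that can receive non-null plans form a downward-closed family containing all singletons.

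Let $\psi_i(v)=v-(1-G_i(v))/g_i(v)$. We call the prior *smooth regular* if $\psi_i$ is twice continuously differentiable with $\psi_i'>0$. In that case, write $p_i=\psi_i^{-1}$ on $[0,1]$, and let $r_i=p_i(0)$ be the reserve. With known catalogs, the benchmark of Myerson [1981] maximizes virtual surplus, with a fixed tie-breaking rule. It earns the optimal expected profit

$$\mathrm{OPT}(A)=\mathbb E\Big[\max\sum_i\big(\psi_i(v_i)q_i-c_i\big)\Big],\tag{1}$$

where the maximum is over feasible profiles of plans. For other priors, $\psi_i$ is replaced by its ironed version.

**Delayed verification of the chosen plan.** Each agent reports a value and a catalog. A mechanism runs a feasible profile of listed plans, possibly at random, observes evidence $X_k$, and sets payments. A listed quantity that is absent from the true catalog has true cost $\infty$.

**Assumption 1** (Evidence about the chosen plan). The law of $X_k$ depends only on the quantities that are run and their true costs. There are sequences $\alpha_k,s_k\to0$ and a nonincreasing function $\rho$, vanishing at infinity, with the following property. Whenever agent $i$ runs a non-null plan with reported cost $\hat c$ and true cost $c$, the principal obtains a score $\phi_{ik}\in[0,1]$ such that

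$$\mathbb E[\phi_{ik}]\ge1-\alpha_k\ \text{ if }\hat c=c,\qquad \mathbb E[\phi_{ik}]\le\rho(|\hat c-c|/s_k).$$

The calibrated correction of Hu et al. [2026], with stake $\kappa$, charges the possibly negative fine

$$\kappa\Big(1-\frac{\phi_{ik}}{1-\alpha_k}\Big).\tag{2}$$

**Recovery.** A mechanism is $\epsilon$-DSIC if no misreport raises an agent's expected utility by more than $\epsilon$, whatever the others report. It is IR if truthful reporting always gives nonnegative expected utility. A sequence of IR and $\epsilon_k$-DSIC mechanisms with $\epsilon_k\to0$ *recovers the fraction $\gamma$* if, for every catalog profile $A$, its expected profit under truthful reporting has limit inferior at least $\gamma\,\mathrm{OPT}(A)$. There is no prior on catalogs, and stakes may grow with $k$. A mechanism is *conservative* if every agent whom the benchmark rejects at the reported profile gets the null plan and no transfer.

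## 2 Main Results

Assumption 1 is in force throughout.

### 2.1 When the benchmark can be recovered in full

We first ask whether a correction can leave the allocation unchanged. Define

$$J_i:=\sup_{\lambda,w_1,w_2\in[0,1]}\big|\lambda p_i(w_1)+(1-\lambda)p_i(w_2)-p_i(\lambda w_1+(1-\lambda)w_2)\big|.$$

This vanishes exactly when $\psi_i$ is affine on $[r_i,1]$.

**Theorem 1.** *Suppose the priors are smooth regular. For every $k$, any $\epsilon$-DSIC mechanism that always runs the benchmark allocation has $\epsilon\ge\max_iJ_i/3$. If all $J_i=0$, the benchmark with correction (2) and $\kappa=2$ is IR and $\mathcal O(s_k+\alpha_k)$-DSIC.*

Neither more evidence nor larger fines remove this error. Occasionally running other listed plans does deter invented entries, but it cannot reveal omitted ones. The next result determines when omissions matter.

**Theorem 2.** *Suppose the priors are smooth regular. The fraction $1$ can be recovered if and only if every $\psi_i$ is convex on $[r_i,1]$.*

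For example, $\psi$ is affine for the uniform density, strictly convex for $g(v)\propto e^{-v}$, and strictly concave for $g(v)=\frac12+v$.

### 2.2 Recovering half of the benchmark

Fix an agent and the others' reports, and drop the index $i$. Let $K\ge0$ be the reduction in the others' maximal virtual surplus caused by making room for this agent. Write $\tilde c=c+K\,I\{q>0\}$. The benchmark gives the agent a plan maximizing $\psi(v)q-\tilde c$.

A *ladder* $\ell$ in a catalog is a sequence of its plans $(0,0)=(q_0,c_0),\dots,(q_m,c_m)$ whose step lengths and slopes satisfy

$$\Delta_j:=q_j-q_{j-1}>0,\qquad w_j:=\frac{\tilde c_j-\tilde c_{j-1}}{\Delta_j},\qquad w_1\le\dots\le w_m\le1.$$

Note that $w_1\ge0$. The empty ladder, with $m=0$, is allowed. Define

$$q(\ell):=q_m,\qquad T(\ell):=\sum_j\Delta_j\,p(w_j),\qquad u(\ell,v):=v\,q(\ell)-T(\ell).$$

Thus $T(\ell)$ is the benchmark's price for the top plan when only the plans of $\ell$ are listed. A *best ladder* for $(v,A)$ is one attaining $\bar R_A(v):=\max_{\ell\text{ in }A}u(\ell,v)$.

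To *audit* a nonempty ladder, select step $j$ with probability $\Delta_j/q(\ell)$ and run one of its two endpoints uniformly at random. If that plan is non-null, apply (2).

**The ladder mechanism.** Fix $\eta\in(0,1)$ and compute the benchmark allocation at the reports. Rejected agents get nothing and pay nothing. For each winner, let $q^*$ be its benchmark quantity, and let $\ell$ be a best ladder for its report with the largest $q(\ell)$. Draw one of three modes, common to all agents.

1. With probability $(1-\eta)/2$, run the benchmark allocation.
2. With probability $(1-\eta)/2$, give each winner the top plan of its ladder with probability $1-q^*/q(\ell)$, and the null plan otherwise.
3. With probability $\eta$, audit each winner's ladder with stake $\kappa=4/\eta$.

In every mode, a winner pays $T(\ell)/q(\ell)$ per unit received.

The construction rests on two facts. The chosen ladder satisfies $q(\ell)\ge q^*$, so the second mode is well defined. Moreover, all its plans have nonnegative virtual surplus, so the last two modes cannot offset what the first mode earns.

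**Theorem 3.** *Suppose the priors are smooth regular. For all sufficiently large $k$, the ladder mechanism is feasible, conservative, IR and $\mathcal O(s_k+\alpha_k)$-DSIC, uniformly over $\eta$ and catalogs. Its expected profit under truthful reporting is at least*

$$\frac{1-\eta}{2}\,\mathrm{OPT}(A)-8n\alpha_k.$$

*In particular, letting $\eta\to0$ recovers the fraction $1/2$.*

The stake does not depend on the number of plans. Section A extends the fraction $1/2$ to priors that are not smooth regular.

### 2.3 Limits of recovery

**Theorem 4.** *Let $n=1$ and $\delta>0$.*

*(a) For some smooth regular prior, conservative mechanisms cannot recover the fraction $1/2+\delta$.*

*(b) For some smooth regular prior, no sequence of mechanisms recovers the fraction $3/4+\delta$.*

*(c) For some prior with a continuous positive density, no sequence of mechanisms recovers the fraction $2/3+\delta$.*

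Theorems 3 and 4(a) show that the optimal conservative guarantee over smooth regular priors is exactly $1/2$. For unrestricted mechanisms, the optimal guarantee over all priors lies in $[1/2,2/3]$. We do not determine its exact value.

*Remark 1.* The proof of Theorem 4 uses only misreported values and omitted plans. Its bounds therefore persist even if every listed plan can be verified exactly before the decision.

## 3 Numerical Illustration

Take one agent with $g(v)=\frac12+v$, so that $\psi(v)=(3v^2+2v-2)/(1+2v)$. Its catalog has a small plan $(1/2,3/32)$ and a large plan $(1,41/88)$. The benchmark thresholds are $5/8$ and $7/8$, and the large plan is priced at $3/4$. Hiding the small plan lowers this price to $p(41/88)\approx0.746$, and no evidence can expose the omission.

At $v=0.87$, the benchmark selects the small plan, while the best ladder goes directly to the large one. Ignoring audits, the ladder mechanism runs the small, large and null plans with probabilities $1/2$, $1/4$ and $1/4$. If the agent hides the small plan, it gets the large one with probability $1/2$. Its expected quantity and unit price are the same in both cases.

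## A Priors that Require Ironing

We use the following facts from Myerson [1981]. A prior with a continuous positive density has a continuous nondecreasing ironed virtual value $\bar\psi$. There are disjoint open *ironing intervals* on each of which $\bar\psi$ is constant, and

$$\mathbb E[\psi(v)x(v)]=\mathbb E[\bar\psi(v)x(v)]\tag{3}$$

for every bounded nondecreasing $x$ that is constant on each of them. Equation (1) holds with $\bar\psi_i$ in place of $\psi_i$. On the support $[0,1]$, we have $\bar\psi(0)<0$ and $\bar\psi(1)=1$.

The best ladder can change inside an ironing interval, which would lose revenue. We prevent this by replacing the promised rent with its chord on each such interval.

**Proposition 5.** *For all priors with continuous positive densities, the fraction $1/2$ can be recovered.*

The mechanisms used for this extension need not be conservative.

## B Proof

Choose $C$ with $\rho(C)\le1/4$, and take $k$ large enough that $\alpha_k\le1/2$. Call a listed plan *accurate* if it is null or its reported cost is within $Cs_k$ of its true cost. By Assumption 1, the expected fine (2) is

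- at most $0$ for a truthfully reported plan;
- at least $-2\kappa\alpha_k$ for every plan;
- at least $\kappa/2$ for an inaccurate plan.

The following facts use only that $\psi$ is $C^2$, with $\psi'>0$, $\psi(0)<0$ and $\psi(1)=1$. For a catalog $B$, let $(\Delta_j,w_j)$ be the step lengths and slopes of the lower convex hull of its points $(q,\tilde c)$. Then

$$S_B(w):=\max_{(q,c)\in B}\{wq-\tilde c\}=\sum_j\Delta_j(w-w_j)_+,$$

and the agent's benchmark utility is

$$R_B(v):=\int_0^vS_B'(\psi(t))\,dt=\sum_{j:\,w_j\le1}\Delta_j\,(v-p(w_j))_+.\tag{4}$$

This equals $u(\ell,v)$ for the *hull ladder*, which follows the hull from the null plan to the benchmark plan. Hence $R_B\le\bar R_A$ whenever $B\subseteq A$. Viewing a ladder as a catalog, we also have $u(\ell,v)\le R_\ell(v)$.

For $v\le r$ we have $R_B(v)=0$. For $v\ge r$, we integrate by parts as in Proposition 3 of Hu et al. [2026]. Since $S_B(0)=0$,

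$$R_B(v)=\frac{S_B(\psi(v))}{\psi'(v)}+\int_r^vS_B(\psi(t))\,\frac{\psi''(t)}{\psi'(t)^2}\,dt.\tag{5}$$

Thus changing each cost by at most $d$ changes $R_B$ by at most $Ld$, where $L:=\max(1/\psi')+\int_0^1|\psi''|/(\psi')^2$.

Finally, every nonempty best ladder satisfies

$$w_j\le\psi(v)\quad\text{and hence}\quad\psi(v)q_j-c_j\ge0\qquad(1\le j\le m).\tag{6}$$

Indeed, if $w_m>\psi(v)$, deleting the top plan would strictly increase $u(\ell,v)$.

### B.1 Proof of Theorem 1

*Lower bound.* We sum incentive constraints around a cycle, as in Rochet [1987]. Let all agents but one have and report only the null plan, so that $K=0$. Fix $0<w_1<w_2<1$ and $\lambda\in(0,1)$, and set

$$w=\lambda w_1+(1-\lambda)w_2,\qquad B=\{(1,w)\},\qquad A=B\cup\{(\lambda,\lambda w_1)\}.\tag{7}$$

Let $D=\lambda p(w_1)+(1-\lambda)p(w_2)-p(w)$. For small $d>0$, the three types

$$(p(w)+d,\,B),\qquad(p(w_1)-d,\,A),\qquad(p(w_2)-d,\,A)$$

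receive quantities $1$, $0$ and $\lambda$. Let each imitate the next, cyclically. Each imitator truly has the plan that is run, so it makes the same expected payment as the type it imitates. Payments therefore cancel when the three constraints are summed, and letting $d\to0$ gives

$$3\epsilon\ge-p(w)+\lambda p(w_1)+(1-\lambda)p(w_2)=D.$$

The types $(p(w)-d,B)$, $(p(w_2)+d,A)$ and $(p(w_1)+d,A)$ receive quantities $0$, $1$ and $\lambda$. The same argument gives $3\epsilon\ge-D$. Taking the supremum and using continuity of $p$ proves the bound.

*Affine case.* Here $p(w)=r+(1-r)w$. The benchmark charges $rq+(1-r)(\hat c+K)$ for a non-null plan $(q,\hat c)$, and

$$R_A(v)=\max_{(q,c)\in A}\{(v-r)q-(1-r)\tilde c\}.$$

Truthful reporting gives at least $R_A(v)\ge0$. A report leading to an accurate plan gives at most $R_A(v)+Cs_k+4\alpha_k$. A report leading to an inaccurate plan gives at most $1-\kappa/2=0$. The same calculation with $r=0$ covers VCG. ∎

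### B.2 Proof of Theorem 2

We use two lemmas, proved in Sections B.6 and B.7. Call a step of a ladder *tainted* if one of its endpoints is inaccurate, and let $\tau(\ell)$ be the total length of the tainted steps.

**Lemma 6.** *(a) Let $A$ be the true catalog and $\ell$ a ladder in any reported catalog. An audit of $\ell$ runs an inaccurate plan with probability at least $\tau(\ell)/2$, and*

$$u(\ell,v)\le\bar R_A(v)+\tau(\ell)+LCs_k\qquad\text{for all }v\in[0,1].$$

*(b) Let the priors be smooth regular and fix $\mu\in(0,1]$. Suppose a mechanism assigns each agent a best ladder $\ell$ for its report. If $\ell$ is empty, the agent gets and pays nothing. Otherwise, it receives expected quantity $\mu q(\ell)$ at unit price $T(\ell)/q(\ell)$, and $\ell$ is audited with probability $\eta$ and stake $4/\eta$. Then the mechanism is IR, and no agent gains more than $LCs_k+8\alpha_k$ by misreporting. Its truthful profit is at least its expected virtual surplus minus $8n\alpha_k$.*

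The second lemma concerns one agent. Let $\check C_A$ be the lower convex envelope of the catalog $A$, with steps $(\Delta_j,w_j)$. For any distribution $G$ on $[0,1]$, define

$$\mathrm{OPT}_G(A):=\sum_j\Delta_j\sup_{z\ge w_j}(z-w_j)\,\mathbb P_G(v\ge z).\tag{8}$$

This agrees with (1) for positive densities, because $\mathbb E(\bar\psi(v)-w)_+$ is the monopoly profit at unit cost $w$.

**Lemma 7.** *Suppose $\gamma\ge0$ can be recovered under each of a sequence of priors converging weakly to $G$. For any finite family of catalogs, there are functions $U_A\ge0$ and $x_A$ on $[0,1]$, with $x_A$ taking values in the domain of $\check C_A$, such that*

$$U_A(v')\ge U_A(v)+(v'-v)x_A(v),\qquad U_A\ge U_B\ \text{ whenever }B\subseteq A,\tag{9}$$

$$\Pi_A:=\mathbb E_G\big[v\,x_A(v)-\check C_A(x_A(v))-U_A(v)\big]\ge\gamma\,\mathrm{OPT}_G(A).\tag{10}$$

*If the mechanisms are conservative and the priors are smooth regular with reserves converging to $r$, then also $U_A(r)=0$.*

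By (9), $x_A$ is nondecreasing and $U_A(v)=U_A(0)+\int_0^vx_A$.

*Sufficiency.* If $\psi$ is convex on $[r,1]$, then (5) shows that $R_B\le R_A$ for $B\subseteq A$. Every ladder in $A$ therefore satisfies $u(\ell,v)\le R_\ell(v)\le R_A(v)$, so the hull ladder is a best ladder.

Run the benchmark with probability $1-\eta$, and audit the winners' hull ladders otherwise, with the prices and stake of Lemma 6(b). An audit has expected quantity

$$\sum_j\frac{q_j-q_{j-1}}{q(\ell)}\cdot\frac{q_j+q_{j-1}}2=\frac{q(\ell)}2.\tag{11}$$

Lemma 6(b) therefore applies with $\mu=1-\eta/2$. By (6), the profit is at least $(1-\eta)\mathrm{OPT}(A)-8n\alpha_k$. Let $\eta\to0$.

*Necessity.* Suppose the fraction $1$ is recovered but some $\psi_i$ is not convex on $[r_i,1]$. Give the other agents only the null plan and average over their values. By IR their expected payments are nonpositive, so the fraction $1$ is recovered from agent $i$ alone.

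Since $p$ is not concave, we can choose the catalogs (7) with $D>0$. Apply Lemma 7 with a constant sequence of priors. Integration by parts gives

$$\Pi_A=\mathbb E[\psi(v)x_A(v)-\check C_A(x_A(v))]-U_A(0).$$

The maximizer of $\psi(v)x-\check C_A(x)$ is unique for almost every $v$. Hence $\Pi_A\ge\mathrm{OPT}(A)$ forces $U_A(0)=0$ and forces $x_A$ to be the benchmark quantity almost everywhere. Thus $U_A=R_A$, and likewise $U_B=R_B$. But $R_B(1)-R_A(1)=D>0$, contradicting (9). ∎

### B.3 Proof of Theorem 3

Let $v$ be an agent's reported value. If the benchmark rejects the agent, every nonempty ladder has $w_1\ge\psi(v)$, so the empty ladder is a best ladder.

Now consider a winner with benchmark plan $(q^*,c^*)$ and chosen ladder $\ell$. We show that $q(\ell)\ge q^*$. Suppose instead that $q_m<q^*$, and define

$$\sigma_j:=\frac{\tilde c^*-\tilde c_j}{q^*-q_j}\quad(0\le j\le m),\qquad w_{m+1}:=\psi(v).$$

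Optimality of the benchmark plan gives $\sigma_m\le w_{m+1}$. Let $j$ be the smallest index with $\sigma_j\le w_{j+1}$. If $j\ge1$, then $\sigma_{j-1}>w_j$. As $\sigma_{j-1}$ is a weighted average of $w_j$ and $\sigma_j$, this implies $\sigma_j>w_j$. Also $\sigma_j\le\psi(v)\le1$ by (6).

Consequently, plans $0,\dots,j$ followed by $(q^*,c^*)$ form a ladder $\ell'$. Since $\sigma_j\le w_h$ for all $h>j$,

$$u(\ell',v)-u(\ell,v)=\sum_{h=j+1}^m\Delta_h\big(p(w_h)-p(\sigma_j)\big)+(q^*-q_m)\big(v-p(\sigma_j)\big)\ge0.$$

So $\ell'$ is a best ladder with a larger top quantity, a contradiction.

The mechanism is therefore well defined. It involves only benchmark winners, so it is feasible and conservative. By (11), a winner's expected quantity is

$$\frac{1-\eta}2\,q^*+\frac{1-\eta}2\big(q(\ell)-q^*\big)+\eta\,\frac{q(\ell)}2=\frac{q(\ell)}2.$$

Lemma 6(b) applies with $\mu=1/2$. The first mode contributes expected virtual surplus $\frac{1-\eta}2\mathrm{OPT}(A)$. The other modes contribute a nonnegative amount by (6). ∎

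### B.4 Proof of Theorem 4

We allow values and quantities above $1$, since rescaling units does not affect profit ratios. In each part, we suppose that $\gamma$ is recoverable under every prior in the stated class, and apply Lemma 7.

*Setup for (a) and (b).* Fix $H\ge2$ and $0<a<s<M$. Let $G$ be the law of $v=M+Y$, where $Y\in[1,H]$ and $\mathbb P(Y\ge y)=1/y$ on that interval.

This distribution is a weak limit of smooth regular priors on $[0,\bar v]$, where $\bar v=M+H$. To see this, choose smooth functions $\psi^m$ with positive derivative such that

- $\psi^m(v)<v$ for $v<\bar v$, and $\psi^m(v)=2v-\bar v$ near $\bar v$;
- $\psi^m\to-\infty$ on $[0,M+1)$, and $\psi^m\to M$ on $(M+1,\bar v)$.

The tail function $\exp\big(-\int_0^v dt/(t-\psi^m(t))\big)$ defines a prior with continuous positive density and virtual value $\psi^m$. By bounded convergence, it tends to the tail of $G$ at every $v<\bar v$. The reserves converge to $M+1$.

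Take $B=\{(1,M-a)\}$ and $A=B\cup\{(s/M,0)\}$. In (8), use the price $M+1$ for the first step of each catalog and $M+H$ for the second step of $A$. This gives

$$\mathrm{OPT}_G(B)\ge a+1,\qquad\mathrm{OPT}_G(A)\ge s+1-s/H.\tag{12}$$

For either catalog, regard $x$ and $U$ as functions of $y=v-M$. Write $\bar x=\mathbb E[x]$, and let $U^0$ be the value of $U$ at $y=1$. Then

$$\mathbb E[Yx]=\int_1^H\frac{x(y)}y\,dy+x(H),\qquad\mathbb E[U]=U^0+\int_1^H\frac{x(y)}y\,dy,$$

so $\mathbb E[vx-U]\le M\bar x+1-U^0$. We have $\check C_B(x)=(M-a)x$. Checking the three plans of $A$ shows that $\check C_A(x)\ge(M+s-a)x-s-s^2/M$. Hence

$$\Pi_B\le a\bar x_B+1,\qquad\Pi_A\le s+1+\frac{s^2}M-(s-a)\bar x_A-U_A^0.\tag{13}$$

Let $\omega:[1,H]\to[0,1]$ be continuous and nonincreasing, with $\omega(1)=1$. Then $U^0+\int_1^H\omega x$ is the mean of $U$ under the distribution with tail $\omega$. Since $U_A\ge U_B\ge0$,

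$$U_A^0+\int_1^H\omega\,x_A\,dy\ge\int_1^H\omega\,x_B\,dy.\tag{14}$$

*Part (a).* Here $U_A^0=0$. Taking $\omega=y^{-2}$ in (14) gives $\bar x_A\ge\bar x_B-1/H$. Set $s=H=a^2$ and $M=a^3$, with $a\ge2$. By (10), (12) and (13),

$$\gamma\le\bar x_B+\frac1a,\qquad\gamma\le1-\bar x_A+\frac{a+1}s+\frac sM.$$

Adding these gives $2\gamma\le1+3/a+2/a^2$. Let $a\to\infty$.

*Part (b).* Set $a=1$, $s=5$ and $\omega=\min\{1,4/y^2\}$. By (14),

$$U_A^0+4\bar x_A\ge\mathbb E\big[\min\{Y^2,4\}\,x_B\big]-\frac4H\ge3\bar x_B-\frac4H.$$

The last step holds because both factors are nondecreasing in $Y$ and $\mathbb E\min\{Y^2,4\}=3$. By (10), (12) and (13),

$$\gamma\,(12-5/H)\le3\Pi_B+\Pi_A\le9+25/M+4/H.$$

Let $M,H\to\infty$.

*Part (c).* Fix $N$ and a small $h>0$. Constants in $\mathcal O(h)$ may depend on $N$. Let $G$ be supported on $\{1,\dots,N+1\}$, with $\mathbb P(v\ge j)=h^{j-1}$. It is a weak limit of priors with continuous positive densities on $[0,N+1]$. For $1\le j\le N$, let plan $P_j$ have quantity $(2h)^{-j}$ and cost $j-2h$ per unit. Set $A_j=\{P_j,\dots,P_N\}$.

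The hull of $A_j$ has first slope $j-2h$. Its step from $P_{l-1}$ to $P_l$ has length $(1-2h)(2h)^{-l}$ and slope $l+4h^2/(1-2h)$. In (8), price the first step at $j$ and the step to $P_l$ at $l+1$. Then

$$\mathrm{OPT}_G(A_j)\ge2^{1-j}+\sum_{l=j+1}^N2^{-l}-\mathcal O(h)=3\cdot2^{-j}-2^{-N}-\mathcal O(h).$$

Put $\beta_j=\min\{1,(2h)^jx_{A_j}(j)\}$. We bound the contribution of each value to $\Pi_{A_j}$.

- Values below $j$ have nonpositive surplus from every plan in $A_j$, so they contribute at most $0$.
- Value $j$ has positive surplus only from $P_j$, at $2h$ per unit. It contributes at most $h^{j-1}\cdot2h\cdot(2h)^{-j}\beta_j=2^{1-j}\beta_j$.
- Consider value $l+1$, where $j\le l\le N$. Its surplus multiplied by $h^l$ is $2^{-l}(1+2h)$ from $P_l$, and $2^{-l}$ from $P_{l+1}$ if $l<N$. It is $\mathcal O(h)$ from earlier plans and negative from later ones. By (9), its utility satisfies $U_{A_j}(l+1)\ge U_{A_l}(l+1)\ge(2h)^{-l}\beta_l$. It therefore contributes at most $2^{-l}(1-\beta_l)+\mathcal O(h)$.

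Multiplying (10) by $2^j$ yields

$$\gamma\,(3-2^{j-N})\le2\beta_j+\sum_{l=j}^N2^{j-l}(1-\beta_l)+\mathcal O(h).$$

Sum over $j$ and use $\sum_{j\le l}2^{j-l}\le2$. This gives $\gamma(3N-2)\le2N+\mathcal O(h)$. Let $h\to0$ and then $N\to\infty$. ∎

### B.5 Proof of Proposition 5

Fix $\delta,\eta\in(0,1)$. Choose smooth functions $\chi_i$ with positive derivative that are within $\delta$ of $\bar\psi_i$ and agree with it at $0$ and $1$. Define the benchmark and all ladders using $\chi_i$ in place of $\psi_i$. Equation (6), Lemma 6(a) and the inequality $q(\ell)\ge q^*$ remain valid.

*Mechanism.* Let $[a_i,b_i]$ be the closure of the ironing interval containing the report $\hat v_i$. If there is none, let $a_i=b_i=\hat v_i$. Draw independent $t_i$ uniformly from $[a_i,b_i]$.

Condition on $t_{-i}$ and drop the index $i$. Let $V_A$ be the convex function obtained from $\bar R_A$ by taking its chord on each ironing interval. Let $\ell_t$ be the ladder that Section 2.2 assigns at value $t$ and reported catalog $\hat A$, which is empty for a rejected agent. Since $q(\ell_t)$ is a subgradient of $\bar R_{\hat A}$ at $t$, the number $\xi:=\mathbb E_t[q(\ell_t)]$ is a subgradient of $V_{\hat A}$ at $\hat v$.

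With probability $1-\eta$, run modes 1 and 2 with equal probability at the profile $t$, and charge each agent $(\hat v\xi-V_{\hat A}(\hat v))/2$. The agent's expected quantity in this branch is $\xi/2$. With probability $\eta$, select one agent uniformly and audit one of its ladders $\ell_a,\ell_b$, chosen uniformly. In that branch, use stake $8n/\eta$, make no other charge, and serve nobody else.

*Incentives.* In the first branch, an agent with true type $(v,A)$ obtains $\Lambda(v)/2$, where

$$\Lambda(z):=V_{\hat A}(\hat v)+(z-\hat v)\xi.$$

This line passes through $(a,u(\ell_a,a))$ and $(b,u(\ell_b,b))$, and its slope lies between $q(\ell_a)$ and $q(\ell_b)$. For $z$ outside all ironing intervals, Lemma 6(a) therefore gives

$$\Lambda(z)\le\max\{u(\ell_a,z),u(\ell_b,z)\}\le V_A(z)+\tau(\ell_a)+\tau(\ell_b)+LCs_k.$$

Both $\Lambda$ and $V_A$ are affine on each ironing interval, so the bound on $\Lambda$ holds for every $z$.

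The expected fine is at least $\tau(\ell_a)+\tau(\ell_b)-16\alpha_k$, and free service during audits is worth at most $\eta$. Truthful reporting gives at least $(1-\eta)V_A(v)/2\ge0$. Hence the mechanism is IR, and no misreport gains more than $\eta+LCs_k+16\alpha_k$.

*Profit.* Under truthful reporting, $V_A(0)=0$, and $\xi$ is nondecreasing in $v$ and constant on ironing intervals. Also $\bar\psi_i(v_i)=\bar\psi_i(t_i)$. By the payment identity, (3) and (6), the expected profit in the first branch is

$$\mathbb E\sum_i\big(\bar\psi_i(t_i)q_i-c_i\big)\ge\frac12\,\mathbb E\max\sum_i\big(\chi_i(t_i)q_i-c_i\big)-n\delta\ge\frac12\mathrm{OPT}(A)-\frac32n\delta.$$

Plans on ladders cost at most $1$, so audits cost at most $\eta+16n\alpha_k$ in expectation. Finally, let $\eta,\delta\to0$ with $k$, slowly enough that $Ls_k\to0$ for every agent. ∎

### B.6 Proof of Lemma 6

*Part (a).* An audit selects a tainted step with probability $\tau(\ell)/q(\ell)\ge\tau(\ell)$. It then selects an inaccurate endpoint with probability at least $1/2$.

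Let $\hat B$ consist of the accurate plans of $\ell$ at their reported costs. Let $B\subseteq A$ consist of the same quantities at their true costs. Deleting non-null plans from a ladder leaves a ladder, so $\hat B$ is a ladder containing every untainted step of $\ell$. A tainted step contributes at most its length to $u(\ell,v)$. By (4) and (5),

$$u(\ell,v)-\tau(\ell)\le R_{\hat B}(v)\le R_B(v)+LCs_k\le\bar R_A(v)+LCs_k.$$

*Part (b).* Truthful reporting gives at least $\mu\bar R_A(v)\ge0$. A report leading to the ladder $\ell$ incurs an expected fine of at least

$$\eta\Big(\frac{\tau(\ell)}2\cdot\frac\kappa2-2\kappa\alpha_k\Big)=\tau(\ell)-8\alpha_k.$$

By part (a), its expected utility is at most

$$\mu\,u(\ell,v)-\tau(\ell)+8\alpha_k\le\mu\bar R_A(v)+LCs_k+8\alpha_k.$$

Under truthful reporting, $q(\ell)$ is a subgradient of the convex function $\bar R_A$ at $v$, and $\bar R_A(0)=0$. The expected payment before fines is therefore

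$$\mu\,\mathbb E[v\,q(\ell)-\bar R_A(v)]=\mathbb E[\psi(v)\,\mu q(\ell)].$$

Each agent's expected fine is at least $-8\alpha_k$. Summing over agents and subtracting costs proves the claim. ∎

### B.7 Proof of Lemma 7

Under the $m$-th prior $G^m$, choose an IR, $(1/m)$-DSIC mechanism that earns at least $\gamma\,\mathrm{OPT}_{G^m}(A)-1/m$ on every catalog $A$ of the family. Let $x_A^m(v)$ and $t_A^m(v)$ be its truthful expected quantity and payment, and set

$$U_A^m(v):=\sup_{v'}\{v\,x_A^m(v')-t_A^m(v')\}.$$

This function is nonnegative, nondecreasing and $1$-Lipschitz, and it exceeds the truthful utility by at most $1/m$. If $B\subseteq A$, an agent with catalog $A$ that reports $B$ generates the same evidence as an agent with catalog $B$. Hence $U_A^m\ge U_B^m-1/m$.

The profit from value $v$ is at most

$$\pi_A^m(v):=v\,x_A^m(v)-\check C_A(x_A^m(v))-U_A^m(v)+1/m\le2-U_A^m(0).$$

Expected profit is at least $-1$, so $U_A^m(0)\le3$. By the Arzelà–Ascoli theorem, along a subsequence $U_A^m\to U_A$ uniformly for every $A$ in the family. The limits satisfy $U_A\ge U_B\ge0$ for $B\subseteq A$.

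If $v_m\to v$, then for every $v'$,

$$U_A^m(v')\ge U_A^m(v_m)+(v'-v_m)\,x_A^m(v_m)-1/m.$$

Every limit point of $x_A^m(v_m)$ is thus a subgradient of $U_A$ at $v$ lying in the domain of $\check C_A$. Such subgradients form a nonempty compact set, and we let $x_A(v)$ maximize $vx-\check C_A(x)$ over it. Then (9) holds, and

$$\limsup_m\pi_A^m(v_m)\le v\,x_A(v)-\check C_A(x_A(v))-U_A(v).$$

Couple $v_m\sim G^m$ and $v\sim G$ so that $v_m\to v$ almost surely. The reverse Fatou lemma gives $\Pi_A\ge\gamma\liminf_m\mathrm{OPT}_{G^m}(A)$. Replacing $\mathbb P(v\ge z)$ by $\mathbb P(v>z)$ does not change the suprema in (8). By the portmanteau theorem, $\mathrm{OPT}_G(A)$ is therefore lower semicontinuous in $G$, which proves (10).

For conservative mechanisms, a value below the reserve has truthful utility $0$, so $U_A^m\le1/m$ there. Passing to the limit gives $U_A(r)=0$. ∎
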